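\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb R}
\newcommand{\cR}{\mathcal R}
\newcommand{\bn}{\mathbf n}
\newcommand{\be}{\mathbf e}
\newcommand{\tb}{\bar\tau}

\title{On the exact control of the Hegselmann--Krause model\\ with a strong leader and large reaction delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Hegselmann--Krause models with one leader in which the followers react with a pointwise or distributed delay. Unlike a transmission delay, a large reaction delay makes consensus unstable. We assume smooth influence functions and a leader whose pull rises and then fades with distance, as for the kernels $(1+s^2)^{-b}$, $b>1/2$. For every time-independent delay, we prove that a sufficiently strong and fast leader can steer the group from any initial data to any target. The strength and speed required do not depend on the delay, the number of followers or the data. For such a leader, of strength $\gamma$, and a pointwise delay $\tau$, the target can always be reached exactly in finite time if and only if $(1+\gamma)\tau>1/e$. Exact control also holds for bounded time-varying delays whose mean stays above $1/\gamma$. For a leader who can outrun the followers, we find the sharp strength and delay thresholds for local exact controllability with time-independent delays. On the line, with a constant pointwise delay and at least three followers, we also find the sharp threshold for exponential stabilization.
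\end{abstract}

\section{Introduction}

A basic question about opinion formation is how much a single individual can do to a whole group. In the Hegselmann--Krause model \cite{HK}, agents move towards the opinions that lie within a confidence radius of their own. Wongkaew, Caponigro and Borz\`i \cite{WCB} added a leader with a controlled velocity and showed that it can bring the group to a consensus of its choice. A one-dimensional problem of this kind is treated in \cite{DMJ}.

Since time delays can cause instability, one wants to know whether this power of the leader survives them. Paolucci and Pignotti \cite{PP} proved that it does for small pointwise or distributed delays. Their delay is of \emph{transmission} type: an agent compares the past opinions of the others with its own present opinion. Such a delay keeps the opinions in the convex hull of their past values, and it has turned out not to obstruct consensus \cite{H1,CCP}. In particular, Cicolani, Ouahab and Pignotti \cite[Theorem 4.12 and Remark 4.13]{COP} showed that, for constant transmission delays of any size, the leader only has to go to the target and wait.

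The situation is different for a \emph{reaction} delay, where an agent acts now on a comparison made in the past. There is no invariant convex hull, and consensus loses its stability at a finite value of the delay \cite{OM}. Accordingly, the convergence theorems for this case assume that the delay is small; see \cite{H2} and the recent paper \cite{CHP}. A leader who waits at the target makes matters worse. If it has strength $\gamma$ and the delay is $\tau$, the difference of two nearby opinions obeys, to first order,
\begin{equation}\label{lin}
\dot z(t)=-(1+\gamma)\,z(t-\tau),
\end{equation}
which is unstable for $(1+\gamma)\tau>\pi/2$. The control does not appear in \eqref{lin}, because all followers hear the same leader, so linear delay compensation is of no use. We know of no controllability result for this regime. In this paper we show that a strong leader controls the group globally however large the reaction delay is, and even in finite time.

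Let $x_1,\dots,x_N\in\RR^d$, $N\ge2$, be the opinions of the followers and $x_0$ that of the leader. Put $f(z)=a(|z|)z$, $g(z)=\phi(|z|)z$ and
$$
V(t,x)=\frac1N\sum_{j=1}^N f(x_j(t)-x)+\gamma\, g(x_0(t)-x),\qquad \gamma>0 .
$$
We consider the system
\begin{equation}\label{model}
\dot x_0(t)=u(t),\qquad
\dot x_i(t)=\int_{[0,\tb]}V\big(t-s,x_i(t-s)\big)\,d\mu_t(s),\quad i=1,\dots,N,
\end{equation}
for $t\ge0$, with continuous initial data $x_0,\dots,x_N$ on $[-\tb,0]$. Here $\tb>0$ is arbitrary and the $\mu_t$ are probability measures on $[0,\tb]$, weakly continuous in $t$. The choice $\mu_t=\delta_{\tau(t)}$ gives a pointwise delay, and a normalized weight on $[0,\tau(t)]$ gives a distributed delay. These are the reaction counterparts of the two models of \cite{PP}. We call the delay \emph{stationary} if $\mu_t=\mu$ does not depend on $t$.

We make the following assumptions, in which $\psi(s)=s\phi(s)$ is the pull of the leader at distance $s$.
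\begin{itemize}
\item[(A1)] The function $a$ is non-increasing and of class $C^2$, with $a=1$ on $[0,\delta]$ and $a=0$ on $[r,\infty)$, where $0<\delta<r$.
\item[(A2)] We have $\phi>0$, $\phi(0)=1$, and $g$ is of class $C^3$ with bounded derivatives. Moreover $\psi(s)\to0$ as $s\to\infty$, there is $\bar s>0$ such that $\psi''<0$ on $(0,\bar s)$ and $\psi''>0$ on $(\bar s,\infty)$, and $\kappa:=-\psi'(\bar s)<1$.
\end{itemize}
These are stronger than the assumptions of \cite{PP}. Condition (A2) holds for $\phi(s)=(1+s^2)^{-b}$ with any $b>1/2$, which includes the kernel simulated there. It implies that $\kappa>0$, that $\psi'(s)\to0$ at infinity, that $\phi'<0$ on $(0,\infty)$, and that $\psi'$ has a single zero $s_*\in(0,\bar s)$. We write $\psi_*=\psi(s_*)=\max\psi$. The symmetric matrix $Dg(w)$ has the eigenvalue $\psi'(|w|)$ along $w$ and $\phi(|w|)$ on $w^\perp$, so
\begin{equation}\label{Dg}
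-\kappa I\le Dg\le I .
\end{equation}
The functions $f$ and $g$ are bounded and Lipschitz, so \eqref{model} has a unique global solution for each bounded measurable $u$ (see \cite{HL}).

The delay enters our results through the numbers
$$
m=\inf_{t\ge0}\int s\,d\mu_t(s),\qquad
k_*=\sup_{\lambda>0}\frac{\lambda}{E(\lambda)},\quad\text{where}\quad
E(\lambda)=\inf_{t\ge0}\int e^{\lambda s}\,d\mu_t(s).
$$
Jensen's inequality gives $k_*\le1/(em)$, with equality for a constant pointwise delay. If $m=0$, then $E\equiv1$ and $k_*=\infty$. We measure disagreement among the followers by
$$
D(t)=\max_{1\le i,j\le N}\ \max_{s\in[t-\tb,t]}|x_i(s)-x_j(s)| .
$$

\begin{Definition}
Fix $M>0$. A measurable control is \textbf{admissible} if $|u|\le M$ almost everywhere. It \textbf{reaches} $\bar x\in\RR^d$ if $x_0(t)=\dots=x_N(t)=\bar x$ for all large $t$.
\end{Definition}

\begin{Definition}
System \eqref{model} is \textbf{globally exactly controllable} if, from all initial data, every $\bar x$ is reached by an admissible control. It is \textbf{locally exactly controllable} if for each $\varepsilon>0$ there is $\eta>0$ such that, whenever $D(0)\le\eta$ and $|x_0(0)-x_1(0)|\le\eta$, every $\bar x$ is reached by an admissible control that keeps $D\le\varepsilon$.
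\end{Definition}

Our main result provides constants $\gamma_0$ and $M_0$, depending only on $a$, $\phi$ and $d$, such that the following holds for $\gamma\ge\gamma_0$ and $M\ge M_0\gamma$. For every stationary delay the leader can make all opinions converge to any target, and the system is globally exactly controllable if and only if $1+\gamma>k_*$ (Theorem \ref{all}). For time-varying delays it is globally exactly controllable if $\gamma>2k_*$ (Theorem \ref{global}). Thus exact control requires a \emph{lower} bound on the delay and no upper bound. Some strength is necessary: for stationary delays and $M>\gamma\psi_*$, local exact controllability holds if and only if $\gamma\kappa>1$ and $1+\gamma>k_*$ (Theorem \ref{local}). The exact controls depend on the initial data and on the delay, and we give no bound on the control time.

The proofs use the fading of the leader's pull. From a suitable distance the leader attracts the nearer of two followers more than the farther one, and this difference can cancel all their other interactions. Their relative position then freezes, whatever the delay. Next the leader lets them approach each other for a measured time. Because they react late, they cover the last part of the distance after the approach has been switched off, and they can be made to stop at the same point. From then on they never separate. The main difficulty is to start this procedure with bounded speed from arbitrary oscillating data.

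Switching a delayed feedback on and off is the act-and-wait idea of Insperger \cite{I}. For finite-time stabilization by delayed feedback see also \cite{K,ZF}. In those works the controller sets the gain directly, whereas here it must produce the gain through the position of one agent. Merging states two at a time is the classical device for synchronizing automata \cite{C}. The number $k_*$ comes from oscillation theory \cite{GL}, and Section \ref{sec:line} uses a positivity property due to Mallet-Paret and Nussbaum \cite{MN}.

Section \ref{sec:global} proves exact controllability for large, possibly time-varying, delays. Section \ref{sec:local} gives a stabilizing feedback and the local thresholds, and Section \ref{sec:all} completes the global result for stationary delays. Section \ref{sec:line} determines when a leader of any strength can stabilize consensus on the line. Section \ref{sec:ex} computes the thresholds in an example.

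\section{Exact consensus for large delays}\label{sec:global}

Write $(\cR y)(t)=\int y(t-s)\,d\mu_t(s)$. Let $L_f$ be the Lipschitz constant of $f$ and $L=L_f+\gamma$. For two followers, say $1$ and $2$, put
$$
z=x_1-x_2,\qquad v(t)=V(t,x_1(t))-V(t,x_2(t)).
$$
Then $\dot z=\cR v$ and $|v|\le L|z|$. Hence, for every control and all $t\ge t_0\ge0$,
\begin{equation}\label{growth}
\max_{[t_0-\tb,t]}|z|\le e^{L(t-t_0)}\max_{[t_0-\tb,t_0]}|z| .
\end{equation}
We say that the two followers have \emph{merged} at time $t_0$ if $z=0$ on $[t_0-\tb,t_0]$. By \eqref{growth}, they then coincide forever.

In this section $c$ and $C$ are positive constants that depend only on $a$, $\phi$ and $d$. Unless stated otherwise, $\gamma\ge\gamma_0$ and $M\ge M_0\gamma$, where $\gamma_0\ge1$ and $M_0>\psi_*$ are constants of the same kind, which we increase finitely many times. In particular $|\dot x_i|\le C\gamma$ for $i\ge1$, and $|v|\le C\gamma\min\{|z|,1\}$. Let $X=(x_1,\dots,x_N)$, with the norm $\max_i|x_i|$, and
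$$
G(X;x)=\frac1N\sum_{j=1}^Nf(x_j-x).
$$
The functions $G$ and $D_xG$ are bounded and Lipschitz in $(X,x)$, uniformly in $N$. When $X$ and $x_0$ are given, we write $V(x)=G(X;x)+\gamma g(x_0-x)$.

We describe controls by feedback laws $x_0(t)=\Lambda(X(t),q(t))$, where $\Lambda$ is $C$-Lipschitz and the parameter $q$ moves with speed at most $C\gamma$. The closed loop is a Lipschitz delay equation, so it has a unique solution, and $u=\dot x_0$ is admissible. To \emph{join} such a law from another position, the leader adds to it an offset that moves straight to zero with speed $\gamma$. The laws will come from the following standard fact.

\begin{Lemma}\label{ift}
Let $B=\{y\in\RR^d:|y|\le\rho\}$, let $\mathcal P$ be a metric space, and let $F:B\times\mathcal P\to\RR^d$ be continuous and $C$-Lipschitz in its second variable. Assume that, for all $y,y',q$,
$$
\langle F(y,q)-F(y',q),y-y'\rangle\ge c|y-y'|^2,\qquad |F(0,q)|<c\rho .
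$$
Then $F(\cdot,q)$ has a unique zero $y(q)$. It satisfies $|y(q)|\le|F(0,q)|/c$ and is $(C/c)$-Lipschitz in $q$.
\end{Lemma}

\begin{proof}
We have $\langle F(y,q),y\rangle>0$ on $\partial B$, so Brouwer's theorem gives a zero. The other claims follow from $c|y-y'|\le|F(y,q)-F(y',q)|$.
\end{proof}

To freeze $z$, the leader will stand almost on the line through $x_1$ and $x_2$. This line can turn arbitrarily fast when $z$ is small, so we first pull the pair apart. We do so by making one of them the fastest follower in a fixed direction.

\begin{Lemma}\label{sep}
From any state at any time there is an admissible control for which one of the following holds. Either followers $1$ and $2$ merge in finite time, or $|z(t)|\to\infty$ and the leader eventually stays within distance $C$ of a fixed one of them.
\end{Lemma}

\begin{proof}
\emph{Step 1: a family of laws.} Fix a unit vector $\bn$ and let $h=\langle g,\bn\rangle$. This function vanishes at infinity and attains its maximum only at $w_*=s_*\bn$. Its Hessian there has the negative eigenvalues $\psi''(s_*)$ along $\bn$ and $\phi'(s_*)$ on $\bn^\perp$. So there are $\rho,c>0$ with
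\begin{equation}\label{peak}
D^2h(w)\le-2cI\ \text{ if }|w-w_*|\le3\rho,\qquad
h(w)\le h(w_*)-2c\ \text{ if }|w-w_*|\ge\rho .
\end{equation}
Let $H(x)=\langle V(x),\bn\rangle$. For $\theta\in[-1,1]$ consider the probability measure
$$
\pi_\theta=(1-|\theta|)\,d\xi+\theta^+\delta_0+\theta^-\delta_1\quad\text{on }[0,1].
$$
We look for a position $x_0=x_1+w_*+y$, $|y|\le\rho$, such that
\begin{equation}\label{crit}
\int\nabla H(x_1-\xi z)\,d\pi_\theta(\xi)=0 .
\end{equation}
After division by $\gamma$, the left-hand side is
$$
F(y,X,\theta)=\int\Big[-\nabla h(w_*+y+\xi z)+\gamma^{-1}D_xG(X;x_1-\xi z)^{T}\bn\Big]d\pi_\theta(\xi),
$$
which is $C$-Lipschitz in $(X,\theta)$. Take $\mathcal P=\{\theta=1\}\cup\{|z|\le\rho_1\}$, with $\rho_1\le\rho/2$. On this set $D_yF\ge2cI$ and $|F(0,X,\theta)|\le C(\rho_1+1/\gamma)$. For $\rho_1$ small and $\gamma_0$ large, Lemma \ref{ift} gives a law $x_0=\Lambda_\theta(X)$, which is $C$-Lipschitz on $\mathcal P$. For $\theta=1$ we have $|F(0,X,1)|\le C/\gamma$, hence $|y|\le C/\gamma$.

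Let $\Lambda_1'$ be the law $\Lambda_1$ with the two followers exchanged. It solves $\nabla H(x_2)=0$, which is \eqref{crit} for $\theta=-1$. If $|z|\le\rho_1$, it lies within $\rho_1+C/\gamma\le\rho$ of $x_1+w_*$. By uniqueness, $\Lambda_{-1}=\Lambda_1'$ for $|z|\le\rho_1$.

\emph{Step 2: the sign of $\langle v,\bn\rangle$.} Under $\Lambda_\theta$ we have $D^2H\le-c\gamma I$ on the ball $|x-x_1|\le2\rho$, by \eqref{peak}. Let $\theta=1$. Then $\nabla H(x_1)=0$, so $H(x_1)-H(x)\ge c\gamma|x-x_1|^2/2$ on this ball. Outside it, $|x_0-x-w_*|\ge\rho$, so $H(x_1)-H(x)\ge2c\gamma-C\ge c\gamma$. With a smaller $c$, we obtain
\begin{equation}\label{surf}
\langle v,\bn\rangle\ge c\gamma\min\{|z|,1\}^2\qquad\text{under }\Lambda_1 .
\end{equation}
Now let $|z|\le\rho_1$ and let $\theta$ be arbitrary. The function $j(\xi)=H(x_1-\xi z)$ is concave on $[0,1]$, and $\int j'\,d\pi_\theta=0$ by \eqref{crit}. Hence
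$$
\langle v,\bn\rangle=-\int_0^1j'
=\theta^+\Big(j'(0)-\int_0^1j'\Big)+\theta^-\Big(j'(1)-\int_0^1j'\Big).
$$
So $\langle v,\bn\rangle\ge0$ if $\theta\ge0$, and $\langle v,\bn\rangle\le0$ if $\theta\le0$.

\emph{Step 3: a dichotomy.} Put $p=\langle z,\bn\rangle$ and suppose that $\Lambda_1$ is used from some time on. By \eqref{surf} and Jensen's inequality, for all large $t$,
\begin{equation}\label{pdot}
\dot p\ge c\gamma\,\cR\big[\min\{|z|,1\}^2\big],\qquad |\dot z|^2\le C\gamma\,\dot p .
\end{equation}
If $p$ is bounded, then $\dot z\in L^2$, so the oscillation of $z$ on $[t-\tb,t+1]$ tends to zero. The minimum of $|z|$ on this interval also tends to zero, because $p(t+1)-p(t)\to0$. Thus either $p\to+\infty$ or $z\to0$.

\emph{Step 4: the control.} The leader joins $\Lambda_1$. If keeping this law gives $p\to+\infty$, we are done. Otherwise $z\to0$. By \eqref{growth} there is then a time $t_1$, after the law has been joined, such that $|z|<\rho_1$ on $[t_1,t_1+\tb+2]$ however the control is continued. From $t_1$, lower $\theta$ from $1$ to $0$ in unit time, and keep $\theta=0$ until $t_2=t_1+1+\tb$. Then $\langle v,\bn\rangle=0$ on $[t_2-\tb,t_2]$.

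If $p(t_2)\ge0$, raise $\theta$ to $1$ in unit time and use $\Lambda_1$ forever. By Step 2, $p$ is non-negative and non-decreasing after $t_2$. By Step 3, either $p\to+\infty$ or $z\to0$. In the second case $p\equiv0$ after $t_2$, so $z$ is eventually constant by \eqref{pdot}, and the followers merge.

If $p(t_2)<0$, lower $\theta$ to $-1$ in unit time and use $\Lambda_1'$ forever. Then $-p$ is positive and non-decreasing after $t_2$. Step 3 with the followers exchanged gives $-p\to+\infty$.
\end{proof}

The next lemma shows that the leader can prescribe the relative velocity of a pair at any distance, wherever the other followers are.

\begin{Lemma}\label{rel}
There is a function $W(X,\ell,\bn,\theta)$, defined for $\ell\ge0$, $|\bn|=1$ and $\theta\in[0,1/2]$, such that $|W|\le C$ and the position $x_0=x_1+W$ gives
\begin{equation}\label{relv}
V(x_1)-V(x_1-\ell\bn)=-\gamma\theta\psi(\ell)\,\bn .
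\end{equation}
For fixed $\bn$, it is $C$-Lipschitz in $(X,\ell,\theta)$. On $\{\ell\ge1\}$, it is $C$-Lipschitz in $(X,\ell\bn,\theta)$.
\end{Lemma}

\begin{proof}
Let $\omega=\ell/(1+\ell)$. For a $C^1$ function $\Phi$,
\begin{equation}\label{quot}
\frac{\Phi(w)-\Phi(w+\ell\bn)}{\omega}
=\Phi(w)-\Phi(w+\ell\bn)-\int_0^1D\Phi(w+\xi\ell\bn)\bn\,d\xi .
\end{equation}
This identity and $\psi(\ell)/\omega=\psi(\ell)+\phi(\ell)$ define the quotients below at $\ell=0$. They also give bounds on these quotients and their derivatives that are uniform in $\ell$.

We first neglect $G$. The function
$$
Q(s,\ell,\theta)=\frac{\psi(s)-\psi(s+\ell)+\theta\psi(\ell)}{\omega}
$$
extends continuously to $[0,s_*]\times[0,\infty]\times[0,1/2]$, with $Q(s,0,\theta)=\theta-\psi'(s)$ and $Q(s,\infty,\theta)=\psi(s)$. It is strictly increasing in $s$, because $\psi'$ decreases strictly to $0$ on $[0,s_*]$ and is negative afterwards. Also $Q\le0$ at $s=0$ and $Q\ge0$ at $s=s_*$. Hence it has a unique zero $S=S(\ell,\theta)$, which is continuous on the compact set $[0,\infty]\times[0,1/2]$. We have $S(0,\theta)>0$ and $S(\infty,\theta)=0$. The numbers
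\begin{equation}\label{eig}
\frac{\psi'(S)-\psi'(S+\ell)}{\omega},\qquad\frac{\phi(S)-\phi(S+\ell)}{\omega}
\end{equation}
are positive for $0<\ell<\infty$. They extend continuously, with the positive values $-\psi''(S)$, $-\phi'(S)$ at $\ell=0$ and $1$, $1$ at $\ell=\infty$. By compactness both are at least $2c$. The first one is $\partial_sQ$, and $Q$ has bounded first derivatives, so $S$ is $C$-Lipschitz by the implicit function theorem.

Now put $w=S\bn+y$ and
$$
F=\frac1\omega\Big[g(w)-g(w+\ell\bn)+\theta\psi(\ell)\bn
+\gamma^{-1}\big(G(X;x_1)-G(X;x_1-\ell\bn)\big)\Big].
$$
If $F=0$, then $x_0=x_1+w$ satisfies \eqref{relv}. At $y=0$ we have $|F|\le C/\gamma$, and $D_yF$ is symmetric with the eigenvalues \eqref{eig} along $\bn$ and on $\bn^\perp$. By \eqref{quot}, $|D_y^2F|\le C$, so $D_yF\ge cI$ on a ball of fixed radius. Again by \eqref{quot}, $F$ is $C$-Lipschitz in $(X,\ell,\theta)$. On $\{\ell\ge1\}$ the quantities $\ell$, $\bn$ and $1/\omega$ are Lipschitz functions of $\ell\bn$, and the bracket is bounded. So there $F$ is $C$-Lipschitz in $(X,\ell\bn,\theta)$. Lemma \ref{ift} gives the result.
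\end{proof}

This reduces the motion of the pair to a scalar equation. The following criterion is classical (cf.\ \cite{GL}), and we include its short proof.

\begin{Lemma}\label{osc}
If $k>k_*$, no positive $C^1$ function $\ell$ on a half-line satisfies $\dot\ell\le-k\,\cR\ell$ for all large $t$.
\end{Lemma}

\begin{proof}
Such a function is eventually decreasing, so $-\dot\ell/\ell\ge k$ eventually. If $-\dot\ell/\ell\ge\lambda>0$ eventually, then $\ell(t-s)\ge e^{\lambda s}\ell(t)$ for large $t$, and so eventually $-\dot\ell/\ell\ge kE(\lambda)\ge(k/k_*)\lambda$. Thus $-\dot\ell/\ell\to\infty$.

Since $k_*<\infty$, the number $b=m/4$ is positive. We have $\mu_t([2b,\tb])\ge2b/\tb$, so integration over $[t,t+b]$ gives
$$
\ell(t)\ge\ell(t)-\ell(t+b)\ge\frac{2kb^2}{\tb}\,\ell(t-b)
$$
for large $t$. This contradicts $-\dot\ell/\ell\to\infty$.
\end{proof}

For $t_0\le T\le\infty$ let $\theta_T(t)=\min\{1/2,(t-t_0)^+,(T-t)^+\}$.

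\begin{Lemma}\label{ext}
Let $\gamma>2k_*$, $t_0\ge0$ and $\ell_0>0$. There is a finite $T$ such that the solution of
$$
\dot\ell=-\gamma\,\cR[\theta_T\psi(\ell)]\ \text{ for }t\ge t_0,\qquad \ell=\ell_0\ \text{ for }t\le t_0,
$$
is non-negative and vanishes for $t\ge T+\tb$.
\end{Lemma}

\begin{proof}
Replace $\psi(\ell)$ by $\psi(\ell^+)$. Then the solution is non-increasing for every $T$. For finite $T$ it is constant after $T+\tb$. This final value depends continuously on $T$ and equals $\ell_0$ for $T=t_0$.

Suppose that the solution for $T=\infty$ stays positive. Since $\psi>0$ on $(0,\infty)$, it tends to zero. Then $\gamma\phi(\ell)/2\ge k$ eventually, for some $k>k_*$, which contradicts Lemma \ref{osc}. So this solution has a zero, and the final value is at most $0$ for large finite $T$. Choose $T$ with final value $0$. By monotonicity $\ell\ge0$, so the truncation has no effect.
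\end{proof}

Once all followers have merged, it remains to move them to the target.

\begin{Lemma}\label{move}
Let $\gamma>0$ be arbitrary and $M>\gamma\psi_*$. If all followers have merged, then every $\bar x$ is reached by an admissible control.
\end{Lemma}

\begin{proof}
The common opinion $x$ satisfies $\dot x=\gamma\,\cR[g(w)]$, where $w=x_0-x$. Hence $|\dot x|\le\gamma\psi_*$, and every $w$ with Lipschitz constant $\nu=(M-\gamma\psi_*)/2$ is admissible. Bring $w$ to $0$ and keep it there for a time $\tb$, until $t_0$. Let $\bn$ be a unit vector with $\bar x-x(t_0)=|\bar x-x(t_0)|\bn$, and take $w=\nu\theta_T\bn$. Then $x$ moves in the direction $\bn$, and $x_0=x$ is constant after $T+\tb$. The distance covered is continuous in $T$, vanishes for $T=t_0$ and tends to infinity with $T$. For a suitable $T$ it equals $|\bar x-x(t_0)|$.
\end{proof}

\begin{Theorem}\label{global}
Assume {\rm(A1)} and {\rm(A2)}. There are $\gamma_0$ and $M_0$, depending only on $a$, $\phi$ and $d$, such that \eqref{model} is globally exactly controllable, for every $N\ge2$ and every $\tb$, whenever
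$$
\gamma\ge\gamma_0,\qquad M\ge M_0\gamma,\qquad\gamma>2k_* .
$$
The last condition holds if $m\ge1/\gamma$.
\end{Theorem}

\begin{proof}
Merged followers stay merged under every control. By Lemma \ref{move}, it is therefore enough to merge two given followers, starting from any state at any time.

Apply Lemma \ref{sep}. If the pair does not merge, then $|z|\to\infty$, and after relabelling $|x_0-x_1|\le C$ for large times. At a late time the leader joins the law
$$
x_0=x_1+W(X,|z|,z/|z|,0),
$$
which takes a time at most $C$. It then keeps this law for a time $\tb$, until $t_0$. Since $|\dot z|\le C\gamma$, we have $|z|>1$ throughout if we start late enough. So the control is admissible by Lemma \ref{rel}, and $v=0$ on $[t_0-\tb,t_0]$.

Write $z(t_0)=\ell_0\bn$ with $\ell_0>0$ and $|\bn|=1$, and take $T$ and $\ell$ from Lemma \ref{ext}. For $t\ge t_0$ put
$$
x_0(t)=x_1(t)+W\big(X(t),\ell(t),\bn,\theta_T(t)\big).
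$$
The leader's path is continuous at $t_0$, and it is admissible because $|\dot\ell|+|\dot\theta_T|\le C\gamma$. We have
$$
\frac d{dt}(z-\ell\bn)=\cR\big[v+\gamma\theta_T\psi(\ell)\bn\big].
$$
The bracket vanishes on $[t_0-\tb,t_0]$. After $t_0$ it equals $V(x_1-\ell\bn)-V(x_1-z)$ by \eqref{relv}, so its norm is at most $L|z-\ell\bn|$. Gronwall's inequality gives $z=\ell\bn$ for $t\ge t_0$. Hence the pair has merged at time $T+2\tb$.
\end{proof}

\section{Local controllability}\label{sec:local}

From now on the delay is stationary. In this section $\gamma>0$ is arbitrary, $M>\gamma\psi_*$ and $\nu=(M-\gamma\psi_*)/2$. Constants may depend on all parameters of the system except $N$. We have $|\dot x_i(t)|\le\gamma\psi_*+D(t)$ for $i\ge1$. At a time when all followers are within distance $\delta$ of each other,
\begin{equation}\label{near}
v=-z+\gamma\big[g(x_0-x_1)-g(x_0-x_2)\big]
=-\int_0^1\big(I+\gamma Dg(x_0-x_1+\xi z)\big)z\,d\xi ,
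\end{equation}
and likewise for any other pair.

Let $k(\sigma)=1+\gamma\psi'(\sigma)$. If $\gamma\kappa>1$, this function decreases from $1+\gamma$ to $0$ on an interval $[0,s_1]$ with $s_1<\bar s$, and $k'(s_1)<0$. In this case, call \emph{excursion} a $\nu$-Lipschitz function $b:\RR\to[0,s_1]$ with compact support in $[0,\infty)$. Given an excursion, let $\zeta$ solve
\begin{equation}\label{zeta}
\dot\zeta=-\cR[k_b\zeta]\ \text{ for }t\ge0,\qquad\zeta=1\ \text{ for }t\le0,\qquad k_b(t):=k(s_1-b(t)).
\end{equation}
Then $\zeta$ is eventually constant, with final value $Y(b)=1-\int_0^\infty k_b\zeta\,dt$.

\begin{Lemma}\label{exc}
If $\gamma\kappa>1$ and $1+\gamma>k_*$, there are excursions $b^0$ and $b^-$ with $Y(b^0)=0$ and $Y(b^-)<0$.
\end{Lemma}

\begin{proof}
Let $b_T=\min\{s_1,\nu t^+,\nu(T-t)^+\}$, and replace $k_b\zeta$ by $k_b\zeta^+$ in \eqref{zeta}. For $T=\infty$ the coefficient is eventually $1+\gamma$, so the solution has a zero by Lemma \ref{osc}. As in Lemma \ref{ext}, some finite $T>0$ gives a non-negative, non-increasing solution with final value $0$. It solves \eqref{zeta}, and we take $b^0=b_T$.

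We claim that $\zeta(T)>0$. Otherwise $\zeta$ has a first zero $t'\in(0,T]$ and vanishes afterwards, so
$$
0=-\int_{t'}^\infty\dot\zeta\,dt=\int\!\!\int_{t'-s}^{t'}k_{b^0}\zeta\,dt\,d\mu(s).
$$
But $k_{b^0}\zeta$ is non-negative, it is positive on $(0,t')$, and $\mu\ne\delta_0$ because $k_*<\infty$. This is a contradiction.

So $\zeta>0$ on some interval $[T,T']$. Obtain $b^-$ by adding to $b^0$ a small tent function supported in this interval. The solution is unchanged up to $T$ and remains positive on $[T,T']$. Therefore $\int k_b\zeta$ increases strictly, and $Y(b^-)<0$.
\end{proof}

The first excursion gives a stabilizing feedback, for which the leader needs to observe only one follower.

\begin{Theorem}\label{stab}
Let the delay be stationary, $M>\gamma\psi_*$, $\gamma\kappa>1$ and $1+\gamma>k_*$. There are a Lipschitz curve $w$ of some period $P$, with $w(0)=0$, and constants $C,\eta>0$ with $C\eta\le1/2$, all independent of $N$, with the following property. If $D(0)\le\eta$ and $x_0(0)=x_1(0)$, then the law $x_0(t)=x_1(t)+w(t)$ is admissible and
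$$
D((n+1)P)\le C\,D(nP)^2,\qquad n=0,1,2,\dots
$$
In particular $D(t)$ tends to zero doubly exponentially.
\end{Theorem}

\begin{proof}
Let $[0,T]$ be the support of $b^0$. A period consists of $d$ blocks. In block $l$ we take $w=\sigma(t)\be_l$, where $\be_l$ is the $l$-th coordinate vector. First $\sigma$ rises from $0$ to $s_1$ with speed $\nu$ and stays there for a time $\tb$, until $t_l$. Then $\sigma(t)=s_1-b^0(t-t_l)$ on $[t_l,t_l+T+2\tb]$. Finally $\sigma$ returns to $0$ with speed $\nu$.

Put $K=I+\gamma Dg(x_0-x_1)$ and consider the linear system $\dot y=-\cR[Ky]$. For $t\ge0$ the matrix $K$ is diagonal, and in block $l$ its $l$-th entry is $k(\sigma)$. This entry vanishes on $[t_l-\tb,t_l]$, so the $l$-th component of any solution satisfies
$$
y^l(t)=y^l(t_l)\,\zeta(t-t_l),\qquad t_l\le t\le t_l+T+2\tb .
$$
Thus $y^l$ vanishes on an interval of length $\tb$, and then forever. Hence every solution vanishes on $[P-\tb,P]$.

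If $e^{LP}\eta\le\min\{\delta,\nu\}$, then \eqref{growth} shows that on $[0,P]$ the law is admissible and \eqref{near} applies. Each difference $x_i-x_j$ then solves the linear system up to an error at most $CD(0)^2$. Compare it with the exact solution having the same initial data. Gronwall's inequality gives $D(P)\le CD(0)^2$. We decrease $\eta$ so that $C\eta\le1/2$ and iterate. Between multiples of $P$ we use \eqref{growth}.
\end{proof}

There are two obstructions to exact consensus. Neither depends on the speed of the leader.

\begin{Lemma}\label{obs}
{\rm(i)} Let $\gamma\kappa\le1$, and suppose that $x_1(0),\dots,x_N(0)$ are not all equal. Then no control makes all followers coincide for all large times.

{\rm(ii)} Let $1+\gamma\le k_*$, and take constant initial data with $z(0)\ne0$. Then $z$ never vanishes under a control that keeps $D\le\delta$. If also $\gamma(1-\kappa)\ge L_f$, then $z$ never vanishes under any control.
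\end{Lemma}

\begin{proof}
(i) For $\mu=\delta_0$ the claim follows from $|\dot z|\le L|z|$. Let $\mu\ne\delta_0$, and suppose that $T>0$ is the least time from which all followers coincide. For some pair, $z\ne0$ at times arbitrarily close to $T$ from the left, and at these times \eqref{near} applies. The matrix $I+\gamma Dg(w)$ is positive semidefinite, and it is definite unless $|w|=\bar s$. A segment meets this sphere at most twice, so $\langle v,z\rangle<0$ at these times.

Extend $v$ by zero to $t<-\tb$. Since $v=0$ after $T$, some component $v^l$ has compact support with maximum $T$. By the Titchmarsh--Lions theorem \cite[Theorem 4.3.3]{Ho}, the convex hulls of the supports add up under convolution of compactly supported distributions. Hence
$$
\max\operatorname{supp}(\mu*v^l)=T+\max\operatorname{supp}\mu>T .
$$
But $\mu*v^l=\dot z^l=0$ after $T$, a contradiction.

(ii) In both cases $|v|\le(1+\gamma)|z|$. In the first case this follows from \eqref{near} and \eqref{Dg}. In the second, note that $Df\le I$ because $a$ is non-increasing. So the symmetric matrix $-D_xV$ has its eigenvalues in $[-L_f-\gamma\kappa,1+\gamma]$, and its norm is at most $1+\gamma$.

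The supremum defining $k_*$ is either attained or infinite. Hence there is $\lambda>0$ with $(1+\gamma)E(\lambda)\le\lambda$. Let $y(t)=e^{\lambda t}|z(t)|$ and $\bar y(t)=\max_{[-\tb,t]}y$. For almost every $t>0$,
$$
\dot y(t)\ge\lambda y(t)-(1+\gamma)\int e^{\lambda s}y(t-s)\,d\mu(s)\ge-\lambda\big(\bar y(t)-y(t)\big).
$$
The function $\bar y-y$ vanishes at $0$. Where it is positive, $\bar y$ is locally constant, so $(\bar y-y)'\le\lambda(\bar y-y)$. Therefore $y=\bar y$, and $|z(t)|\ge e^{-\lambda t}|z(0)|$.
\end{proof}

\begin{Theorem}\label{local}
Let the delay be stationary and $M>\gamma\psi_*$. Then \eqref{model} is locally exactly controllable if and only if
$$
\gamma\kappa>1\qquad\text{and}\qquad1+\gamma>k_* .
$$
In this case the radius $\eta$ can be chosen independently of $N$.
\end{Theorem}

\begin{proof}
Necessity follows from Lemma \ref{obs}. For sufficiency, we first merge a given pair in a fixed time, assuming that $D$ is small and that the leader starts at the midpoint of the pair. We use $d$ blocks of fixed length. In block $l$ the leader's position is
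$$
x_0=\tfrac12(x_1+x_2)+\sigma\be_l ,
$$
with $\sigma=0$ at both ends. Let $z^\perp=z-z^l\be_l$. The component $g^l$ is even in the coordinates other than the $l$-th, so \eqref{near} gives
$$
v^l=-\tilde k(\sigma,z)\,z^l,\qquad
\tilde k(\sigma,z)=1+\gamma\int_{-1/2}^{1/2}\partial_lg^l\big((\sigma+\xi z^l)\be_l+\tfrac12z^\perp\big)\,d\xi .
$$
For $j\ne l$ it gives
$$
v^j=-\Big(1+\frac\gamma2\phi(|x_0-x_1|)+\frac\gamma2\phi(|x_0-x_2|)\Big)z^j .
$$
Thus a component of $z$ that has vanished for a time $\tb$ during these blocks stays zero until the last block ends. It suffices to make $z^l$ vanish for a time $\tb$ in block $l$.

We have $\tilde k(\sigma,0)=k(\sigma)$ for $\sigma\ge0$, and $k'(s_1)\ne0$. So there is a $C^1$ function $\Sigma$ near $z=0$ with $\Sigma(0)=s_1$ and $\tilde k(\Sigma(z),z)=0$. Raise $\sigma/\Sigma(z)$ from $0$ to $1$ at rate $\nu/s_1$, and keep $\sigma=\Sigma(z)$ for a time $\tb$, until $t_l$. Let the support of $b^-$ lie in $[0,T']$. For a parameter $\alpha\in[0,1]$, use
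$$
\sigma(t)=\Sigma(z(t))-\alpha\,b^-(t-t_l),\qquad t_l\le t\le t_l+T'+2\tb .
$$
Along the resulting solution, the coefficient $\tilde k(\sigma,z)$ vanishes on $[t_l-\tb,t_l]$ and after $t_l+T'$. So $z^l=z^l(t_l)\zeta_\alpha$, where $\zeta_\alpha$ solves the scalar linear equation with this coefficient and $\zeta_\alpha(t_l)=1$. On $[t_l+T'+\tb,t_l+T'+2\tb]$ the function $\zeta_\alpha$ equals a constant $Y_\alpha$, which is continuous in $\alpha$.

We have $Y_0=1$. For $\alpha=1$ the coefficient differs from $k_{b^-}(t-t_l)$ by at most $C|z|$, so $Y_1<0$ if $D$ is small. Choose $\alpha$ with $Y_\alpha=0$, and end the block by lowering $\sigma/\Sigma(z)$ to $0$ at rate $\nu/s_1$. Throughout, $|\dot x_0|\le\gamma\psi_*+\nu+CD\le M$ if $D$ is small.

When $D$ is small, the leader can pass from $x_1$ or from one midpoint to another midpoint in unit time. So all followers can be merged in a time at most $CN$. By \eqref{growth}, all the smallness conditions and the bound $D\le\varepsilon$ hold if $D$ is initially below some $\eta_N>0$.

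Finally, let $D(0)\le\eta$ and $|x_0(0)-x_1(0)|\le\eta$, with $\eta$ small independently of $N$. The leader moves to $x_1$ and uses Theorem \ref{stab} for enough periods to obtain $D\le\eta_N$. During this phase $D\le C\eta\le\varepsilon$. It then merges the followers and applies Lemma \ref{move}.
\end{proof}

\section{Global controllability for all stationary delays}\label{sec:all}

For the small delays not covered by Theorem \ref{global}, a leader at rest attracts the whole group. We prove this by an energy estimate for symmetric weights, in the spirit of \cite{H2}, written with Artstein's predictor \cite{A}.

\begin{Lemma}\label{rest}
Let the delay be stationary and $(1+\gamma)m<1$. If $x_0(t)=\bar x$ for $t\ge t_0$, then $x_i(t)\to\bar x$ for all $i$.
\end{Lemma}

\begin{proof}
Take $\bar x=0$ and use the Euclidean norm on $\RR^{Nd}$. For $t\ge t_1=t_0+\tb$ we have $\dot X=\cR U$, where $U=-A(t)X$ and
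$$
(A\xi)_i=\frac1N\sum_{j=1}^Na(|x_i-x_j|)(\xi_i-\xi_j)+\gamma\phi(|x_i|)\xi_i .
$$
The matrix $A$ is symmetric and $0\le A\le(1+\gamma)I$, so $|U|^2\le(1+\gamma)\langle AX,X\rangle$. The function
$$
Z(t)=X(t)+\int\!\!\int_{t-s}^tU(t')\,dt'\,d\mu(s)
$$
satisfies $\dot Z=U$. Therefore
$$
\frac12\frac d{dt}|Z|^2\le-\langle AX,X\rangle+\frac m2|U|^2+\frac12\int\!\!\int_{t-s}^t|U(t')|^2\,dt'\,d\mu(s).
$$
The integral of the last term over $[t_1,T]$ is at most $\frac m2\int_{t_0}^T|U|^2$. It follows that
$$
\frac12|Z(T)|^2+\big(1-(1+\gamma)m\big)\int_{t_1}^T\langle AX,X\rangle\,dt
$$
is bounded in $T$. Since $U$ is bounded, so is $X$. Then $A$ is uniformly positive definite, because $\phi>0$, and so $X\in L^2$. As $X$ is Lipschitz, it tends to zero.
\end{proof}

We can now state the main result.

\begin{Theorem}\label{all}
Assume {\rm(A1)} and {\rm(A2)}. There are $\gamma_0$ and $M_0$, depending only on $a$, $\phi$ and $d$, such that the following holds for $\gamma\ge\gamma_0$, $M\ge M_0\gamma$, every $N\ge2$ and every stationary delay.
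\begin{itemize}
\item[\rm(i)] For all initial data and every $\bar x\in\RR^d$, some admissible control gives $x_i(t)\to\bar x$ for $i=0,\dots,N$.
\item[\rm(ii)] The system is globally exactly controllable if and only if $1+\gamma>k_*$. For a pointwise delay $\tau$, this condition reads $(1+\gamma)\tau>1/e$.
\end{itemize}
\end{Theorem}

\begin{proof}
Take the constants of Theorem \ref{global}, increased so that $\gamma_0\ge3$, $\gamma_0\kappa>1$ and $\gamma_0(1-\kappa)\ge L_f$. If $\gamma>2k_*$, that theorem gives both claims.

Let $\gamma\le2k_*$. Then $\gamma m\le2/e$, so $(1+\gamma)m\le8/(3e)<1$. The leader goes to $\bar x$ and stays there, and Lemma \ref{rest} gives (i). If $1+\gamma>k_*$, we switch at a late time to the control of Theorem \ref{local} and reach $\bar x$. If $1+\gamma\le k_*$, Lemma \ref{obs}(ii) gives data from which no target is reached.
\end{proof}

\begin{Remark}\rm
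For a pointwise delay with $(1+\gamma)\tau>\pi/2$, the state reached is an unstable equilibrium. Agreement can still be made robust to errors in the initial data. Apply the control computed for the nominal data until the nominal solution has merged at the target. By continuous dependence, all nearby data then have small $D$, with the leader close to $x_1$. The leader can now move to $x_1$ and use Theorem \ref{stab}. This keeps the group together, though in motion.
\end{Remark}

\section{The stabilization threshold on the line}\label{sec:line}

A leader with $\gamma\kappa\le1$ cannot produce exact consensus, but it may still stabilize consensus. We determine when it can, for $d=1$ and $\mu=\delta_\tau$, with $\tb=\tau>0$. Call consensus \emph{exponentially stabilizable} if there are $C,\lambda,\eta>0$ such that, whenever $D(0)\le\eta$ and $|x_0(0)-x_1(0)|\le\eta$, some admissible control gives $D(t)\le Ce^{-\lambda t}D(0)$ for all $t\ge0$. The control may depend on the data in any way.

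The next lemma is a comparison form of the positivity of second exterior powers of scalar delay equations \cite{MN}. We give a direct proof.

\begin{Lemma}\label{wedge}
Let $k_0=\pi/(2\tau)$, and let $q$ be continuous with $k_0\le q\le k_1$. Let $\zeta_1,\zeta_2$ solve $\dot\zeta(t)=-q(t)\zeta(t-\tau)$ with initial data $\cos k_0t$ and $\sin k_0t$ on $[-\tau,0]$. Then
$$
\zeta_1(t-\tau)\zeta_2(t)-\zeta_1(t)\zeta_2(t-\tau)\ge1\qquad\text{for all }t\ge0 .
$$
\end{Lemma}

\begin{proof}
On the strip $\Omega=\{(t,s):-\tau\le s\le t\le s+\tau\}$ put
$$
J(t,s)=\zeta_1(s)\zeta_2(t)-\zeta_1(t)\zeta_2(s),\qquad J_0(t,s)=\sin k_0(t-s)\ge0 .
$$
If $(t,s)\in\Omega$ and $t>0$, then $(s,t-\tau)\in\Omega$ and $\partial_tJ(t,s)=q(t)J(s,t-\tau)$. The function $J_0$ satisfies the same equation with $k_0$ in place of $q$. So $R=J-J_0$ vanishes for $t\le0$ and for $t=s$, and
$$
\partial_tR(t,s)\ge q(t)R(s,t-\tau).
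$$
Suppose that $R\ge0$ on $\Omega\cap\{t\le t_0\}$, where $t_0\ge0$. Let $\beta$ be the maximum of the negative part of $R$ on $\Omega\cap\{t\le t_0+1/(2k_1)\}$. Integration in $t$ from $\max\{s,t_0\}$ gives $R\ge-\beta/2$ on this set, so $\beta=0$. By induction $R\ge0$ on $\Omega$. Take $s=t-\tau$.
\end{proof}

\begin{Theorem}\label{line}
Let $d=1$, $N\ge3$, $\mu=\delta_\tau$ and $M>\gamma\psi_*$. Then consensus is exponentially stabilizable if and only if
$$
(1-\gamma\kappa)\,\tau<\frac\pi2 .
$$
In particular, it is exponentially stabilizable for every $\tau$ if and only if $\gamma\kappa\ge1$.
\end{Theorem}

\begin{proof}
The range of $k$ is $[1-\gamma\kappa,1+\gamma]$. If the inequality holds, choose $\sigma$ with $0<k(\sigma)\tau<\pi/2$. The leader brings $x_0-x_1$ to $\sigma$ with speed $\nu$ and keeps it there. This takes a bounded time, during which $D$ grows by a bounded factor. From one delay later, and while $D\le\delta$, each $z_i=x_i-x_1$ solves
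$$
\dot z_i(t)=-z_i(t-\tau)+\gamma\big[g(\sigma-z_i(t-\tau))-g(\sigma)\big].
$$
The linearization $\dot z(t)=-k(\sigma)z(t-\tau)$ is exponentially stable. The principle of linearized stability \cite{HL} gives the required estimate. For small $\eta$ it also gives $D\le\min\{\delta,\nu\}$, so the control is admissible.

Conversely, let $1-\gamma\kappa\ge k_0$ and suppose that $C,\lambda,\eta$ exist. On $[-\tau,0]$ take $x_1=\varepsilon\cos k_0t$, $x_2=\varepsilon\sin k_0t$, and all other opinions equal to zero. For small $\varepsilon$, some control gives $D(t)\le2C\varepsilon e^{-\lambda t}\le\delta$. By \eqref{near}, both functions $y_i=(x_i-x_3)/\varepsilon$, $i=1,2$, satisfy
$$
\dot y_i(t)=-q(t)y_i(t-\tau)+O(\varepsilon),\qquad
q(t)=1+\gamma g'\big((x_0-x_3)(t-\tau)\big)\in[k_0,1+\gamma].
$$
Fix $T$ with $2Ce^{-\lambda T}\le1/4$. On $[-\tau,T]$, the function $y_i$ differs by $O(\varepsilon)$ from the function $\zeta_i$ of Lemma \ref{wedge}, uniformly in the control. For small $\varepsilon$ we get $|\zeta_1|,|\zeta_2|\le1/2$ on $[T-\tau,T]$, which contradicts that lemma.
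\end{proof}

\section{An example}\label{sec:ex}

For $\phi(s)=(1+s^2)^{-b}$ with $b>1/2$,
$$
\psi''(s)=\frac{2bs\,\big((2b-1)s^2-3\big)}{(1+s^2)^{b+2}},\qquad
\kappa=2\Big(\frac{2b-1}{2b+2}\Big)^{b+1}<2e^{-3/2}<1,
$$
so (A2) holds. The simulations of \cite{PP} use $b=3/2$, for which $\psi_*=2/(3\sqrt3)\approx0.385$ and $1/\kappa=\frac12(5/2)^{5/2}\approx4.94$. Their function $a$ is piecewise linear. This is allowed in Sections \ref{sec:local} and \ref{sec:line}, where Lipschitz continuity can replace the $C^2$ assumption in (A1).

Take a constant reaction delay $\tau$. For $\gamma=1$, consensus at a resting leader is unstable when $\tau>\pi/4\approx0.79$. On the line, with $N\ge3$ and $M>\psi_*$, a moving leader of this strength can stabilize it exponentially if and only if $\tau<\pi/(2-2\kappa)\approx1.97$. For $\gamma=5$, consensus at a resting leader is already unstable when $\tau>\pi/12\approx0.26$. Yet with $M=2$ the system is locally exactly controllable, in every dimension, for all $\tau>1/(6e)\approx0.061$.

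We have not determined the least value of $\gamma_0$ in Theorem \ref{all}. Lemma \ref{obs} shows that it must exceed $1/\kappa$. The analogue of Theorem \ref{line} for $d\ge2$ is also left open.

\begin{thebibliography}{99}

\bibitem{A} Z. Artstein, Linear systems with delayed controls: a reduction, \emph{IEEE Trans. Automat. Control} 27 (1982), 869--879.

\bibitem{C} J. \v Cern\'y, Pozn\'amka k homog\'ennym experimentom s kone\v cn\'ymi automatmi, \emph{Mat.-Fyz. \v Casopis Sloven. Akad. Vied} 14 (1964), 208--216.

\bibitem{CCP} Y.-P. Choi, C. Cicolani and C. Pignotti, Time-delayed opinion dynamics with leader-follower interactions: consensus, stability, and mean-field limits, arXiv:2508.08157.

\bibitem{COP} C. Cicolani, B. Ouahab and C. Pignotti, Opinion dynamics under common influencer assumption or leadership control, arXiv:2407.16901.

\bibitem{CHP} E. Continelli, J. Haskovec and C. Pignotti, Consensus and flocking with transmission and reaction delays, arXiv:2604.18848.

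\bibitem{DMJ} F. Dietrich, S. Martin and M. Jungers, Control via leadership of opinion dynamics with state and time-dependent interactions, \emph{IEEE Trans. Automat. Control} 63 (2018), 1200--1207.

\bibitem{GL} I. Gy\H ori and G. Ladas, \emph{Oscillation Theory of Delay Differential Equations with Applications}, Clarendon Press, Oxford, 1991.

\bibitem{HL} J. K. Hale and S. M. Verduyn Lunel, \emph{Introduction to Functional Differential Equations}, Springer, New York, 1993.

\bibitem{H1} J. Haskovec, Direct proof of unconditional asymptotic consensus in the Hegselmann--Krause model with transmission-type delay, arXiv:2010.14071.

\bibitem{H2} J. Haskovec, Asymptotic behavior of the linear consensus model with delay and anticipation, arXiv:2105.14611.

\bibitem{HK} R. Hegselmann and U. Krause, Opinion dynamics and bounded confidence: models, analysis and simulation, \emph{J. Artif. Soc. Soc. Simul.} 5 (2002), no. 3.

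\bibitem{Ho} L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}, Springer, Berlin, 1983.

\bibitem{I} T. Insperger, Act-and-wait concept for continuous-time control systems with feedback delay, \emph{IEEE Trans. Control Syst. Technol.} 14 (2006), 974--977.

\bibitem{K} I. Karafyllis, Finite-time global stabilization by means of time-varying distributed delay feedback, \emph{SIAM J. Control Optim.} 45 (2006), 320--342.

\bibitem{MN} J. Mallet-Paret and R. D. Nussbaum, Tensor products, positive linear operators, and delay-differential equations, arXiv:1210.0919.

\bibitem{OM} R. Olfati-Saber and R. M. Murray, Consensus problems in networks of agents with switching topology and time-delays, \emph{IEEE Trans. Automat. Control} 49 (2004), 1520--1533.

\bibitem{PP} A. Paolucci and C. Pignotti, On the control of the Hegselmann--Krause model with leadership and time delay, arXiv:2105.14248.

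\bibitem{WCB} S. Wongkaew, M. Caponigro and A. Borz\`i, On the control through leadership of the Hegselmann--Krause opinion formation model, \emph{Math. Models Methods Appl. Sci.} 25 (2015), 565--585.

\bibitem{ZF} K.-K. Zhang and E. Fridman, Using delays for prescribed-time static output feedback stabilization of LTI controllable and observable systems, arXiv:2610.38417.

\end{thebibliography}

\end{document}
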